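\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Firm-Optimal Sale of Customer Lists to Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that knows all consumers' preferences can sell lists of consumers to uninformed competitors. For one competitor on a Hotelling line, Gradwohl and Tennenholtz (2023) found the list that maximizes joint profit when consumers value the good highly enough or are uniformly distributed. We solve the problem without either condition. Our solution covers all duopolies with bounded values and an atomless value difference. It also covers any number of competitors, provided that no consumer prefers two of them to the data-holder. We express the optimal profit as a maximum over two numbers per competitor and, under a non-degeneracy condition that Hotelling markets satisfy, identify the optimal lists. On a covered Hotelling line two intervals always suffice, and we find the exact threshold above which the previously known list is optimal. With $n$ competitors the optimal profit is in general NP-hard to approximate within $n^{1-\eps}$. Finally, we give conditions under which every coalitionally stable pattern of consumer opt-in leads to the most profitable mechanism that harms no consumer.
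\end{abstract}

\section{Introduction}

A large retailer typically knows far more about consumers than the specialized sellers with which it competes. It can sell them part of this knowledge, in the form of lists of consumers and their preferences. A seller who buys a list can personalize prices to the consumers on it, and will also reconsider the uniform price that it posts for everyone else. Which consumers should be on the list? How does the answer depend on their preferences? And what changes when there are several buyers?

Gradwohl and Tennenholtz (2023), henceforth GT, study the first question on a Hotelling line. The data-buyer is at $0$, the data-holder is at $1$, consumers are distributed according to $F$, the transportation cost is $t$, and the good is worth $v>2t$. Their Proposition~2 states that selling the segment $[0,1/2]$ maximizes joint profit if
\[
v>\frac{5t}{2\beta},\qquad\text{where }\beta=1-F(1/2).
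\]
They also settle the uniform distribution. For other markets they observe that the answer may depend on the primitives, and do not determine it.

In this paper we determine it, keeping their class of mechanisms and their timing. We allow bounded values with any joint distribution, as long as the premium that consumers place on a buyer's product has no atoms. We allow any number of buyers, as long as no consumer prefers two buyers to the data-holder. With one buyer this last condition is vacuous. We also allow any restriction on whose data may be sold.

Our main result, Proposition~\ref{prop:main}, reduces the choice among all lists to the choice of two numbers per buyer. Under a non-degeneracy condition, which holds on the Hotelling line and whenever values have a joint density, it gives the optimal lists explicitly in terms of these numbers. For GT's market, and for its extension to many spokes, the consequences are as follows (Proposition~\ref{prop:spokes}).
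\begin{itemize}
\item GT's mechanism is optimal if and only if $v\ge v^*$, for a threshold $v^*$ that we identify.
\item Below the threshold, each buyer optimally receives at most two intervals. Both may be needed, and GT's mechanism may earn an arbitrarily small fraction of the optimum.
\item The threshold satisfies $v^*<t(1+1/\beta)$, and this is the best bound in terms of $t$ and $\beta$. For $\beta=1/2$ it replaces GT's $5t$ by $3t$.
\end{itemize}
Away from the line the picture can be quite different. If the two values have a density on the unit square that is bounded above and away from zero, the analogue of GT's mechanism is never optimal.

We have three further results. First, with many buyers the optimization that remains after our reduction is NP-hard, even to approximate. Second, we extend GT's Pareto-improving mechanism to our setting. If the market is non-degenerate, the no-sharing equilibrium is unique, and the data-holder's product has positive value, it is the only outcome of consumer opt-in that is stable against coalitions. Third, we compute the joint profit that firms can guarantee in \emph{every} equilibrium.

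The solution rests on the two reasons for withholding a consumer who prefers a buyer's product. A consumer with a weak preference is withheld because the data-holder can serve her at a high price. Too many such consumers, however, tempt the buyer to cut its uniform price. A consumer with a strong preference is withheld in order to offset this temptation. We show that consumers of the second kind should form an interval of premiums, and that consumers of the first kind should be chosen greedily.

\paragraph{Organization of the paper}
After discussing related work, we set up the model in Section~\ref{sec:model} and compute payoffs in Section~\ref{sec:direct}. Section~\ref{sec:optimal} contains the main result, its application to Hotelling markets, and the hardness result. Sections~\ref{sec:pareto} and~\ref{sec:optin} treat Pareto improvements and opt-in. The guarantee over all equilibria is in the appendix.

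\paragraph{Related literature}
The model, the distinction between direct and indirect effects, and the one-buyer Hotelling versions of the mechanisms $M^\circ$ and $M^*$ below are due to GT. The other closest paper is Choe, Cong and Wang (2024). They show that a data-rich duopolist can gain by giving its rival data on consumers who lean toward the rival while holding back the most loyal ones, since this raises the rival's uniform price. That idea also appears in GT's appendix, and our mechanisms use it. Our contribution is the exact optimum over all lists, for general preferences and several buyers.

The timing of prices goes back to Thisse and Vives (1988). Rhodes and Zhou (2024) study personalized pricing with general valuations, including markets in which only some firms have data, and show that conclusions drawn from the Hotelling line can be reversed. In Montes et al.\ (2019), Bounie et al.\ (2021) and Elliott et al.\ (2021), information comes from an intermediary that does not itself compete. In Ali et al.\ (2023) it comes from consumers.

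In terms of technique, we write the optimality of a price as an equal-revenue bound on demand, as in Bergemann, Brooks and Morris (2015). Lemma~\ref{lem:greedy} is a continuous version of the matroid greedy algorithm (Edmonds, 1971) for nested capacity constraints. Our stability notion is in the spirit of Aumann's (1959) strong equilibrium. Haghpanah and Siegel (2022) study coalitional stability of segmentations under monopoly.

\section{The Model}\label{sec:model}

There is a data-holder $B$, indexed by $0$, and there are data-buyers $A_1,\dots,A_n$. Costs are zero. Consumers form a probability space $(\Omega,F)$. Each wants at most one unit and has values $v_0,\dots,v_n\in[0,L]$ for the firms' products. Her utility is value minus price, or $0$ if she does not buy. All sets are measurable, integrals over consumers are with respect to $F$, and we write, for example, $F(E,\,x>y)$ for $F(E\cap\{x>y\})$.

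The \emph{fans} of $A_i$ are $G_i=\{v_i>v_0\}$, and a fan's \emph{premium} is $x=v_i-v_0$. The remaining consumers form $G_0$. We assume throughout:
\begin{itemize}
\item[(A1)] The sets $G_1,\dots,G_n$ are disjoint.
\item[(A2)] Each of them has positive mass, and on each the distribution of $x$ is atomless.
\end{itemize}
Assumption (A1) says that $B$ is everyone's first or second choice.

Firm $B$ knows all consumers' values, and the buyers know only $F$. A \emph{mechanism} specifies for each buyer a list $S_i\subseteq\Omega$ and a lump-sum payment to $B$. It is \emph{feasible for} $C\subseteq\Omega$ if every $S_i\subseteq C$; the unrestricted problem is $C=\Omega$. Events unfold as follows.
\begin{enumerate}
\item A mechanism is publicly chosen.
\item The buyers simultaneously post uniform prices $p=(p_1,\dots,p_n)\in[0,L]^n$. (Higher prices are equivalent to $L$.)
\item A consumer arrives. The \emph{informed} firms, namely $B$ and the buyers on whose lists she appears, simultaneously offer nonnegative personalized prices. The other buyers' uniform prices remain available to her.
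\item The consumer makes her purchase.
\end{enumerate}
As in GT, the last two stages have the Bertrand outcome. If the best available uniform offer yields more utility than every informed firm's value, the consumer takes it. Otherwise she buys from the informed firm of highest value, with ties going to $B$. Her utility is then the largest of $0$, the utilities of the available uniform offers, and the values of the other informed firms.

An \emph{equilibrium} of a mechanism is a pure equilibrium $p$ of the resulting game among the buyers. A mechanism and an equilibrium are \emph{firm-optimal} if together they maximize joint profit. Since sharing nothing is always feasible, payments can then be chosen so that no firm is worse off than in a given no-sharing equilibrium. We therefore mostly suppress payments.

Some statements need a condition that rules out ties. A \emph{chain} is a subset of $\mathbb R^2$ that is totally ordered coordinatewise. A pair of real functions is \emph{diffuse} if, for every Borel chain, the consumers whom it maps into the chain have mass zero.

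\begin{definition}
The market is \emph{non-degenerate} if on each $G_i$, $i\geq1$, the pairs $(x,v_0-x)$ and $(x,v_0-v_k-x)$, $k=1,\dots,n$, are diffuse.
\end{definition}

A chain meets the graph of a strictly decreasing function at most once, and in particular has zero area. Hence the market is non-degenerate if values have a joint density. It is also non-degenerate if each $G_i$ splits into finitely many parts on which $v_0$ and all the $v_0-v_k$ are non-increasing functions of $x$. This includes the Hotelling line with any atomless distribution and any $v>0$, after replacing negative values by zero.

\section{The Direct Effect of Data-Sharing}\label{sec:direct}

We first hold uniform prices fixed. Define
\[
u_p=\max\Big\{0,\ \max_{k\ge1}(v_k-p_k)\Big\},\qquad b_p=v_0-u_p,\qquad g_p=b_p-x,
\]
the last of these for fans only.

\begin{lemma}\label{lem:direct}
Fix a mechanism and uniform prices $p$.
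\begin{enumerate}
\item A fan of $A_i$ who is in $S_i$ buys from $A_i$ at price $x$ and has utility $v_0$.
\item A fan of $A_i$ who is not in $S_i$ and has $x>p_i$ buys from $A_i$ at price $p_i$ and has utility $u_p=v_i-p_i$.
\item Every other consumer buys from $B$ at a price of at most $b_p$. If she is on no list, she pays exactly $b_p$ and has utility $u_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1), a fan of $A_i$ has $v_k\le v_0$ for all $k\ne i$. Her best alternative to $A_i$ is thus $B$ at price zero, which gives the first two claims. In the remaining case no buyer can offer utility above $v_0$, so $B$ wins. It must match $v_k-p_k$ if $A_k$ is uninformed, and $v_k\ge v_k-p_k$ if $A_k$ is informed.
\end{proof}

Let $U_i=G_i\setminus S_i$ be the fans \emph{withheld} from $A_i$. By Lemma~\ref{lem:direct}, $p$ is an equilibrium if and only if
\begin{equation}\label{eq:eq}
y\,F(U_i,\,x>y)\le p_i\,F(U_i,\,x>p_i)\qquad\text{for all $i$ and all }y\in(0,L].
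\end{equation}
By (A2) the left side is continuous in $y$, so equilibria exist. The no-sharing equilibria are those for $U_i=G_i$.

Call a mechanism \emph{targeted} if $S_i\subseteq G_i$ for all $i$. Replacing each $S_i$ by $S_i\cap G_i$ changes neither the equilibria nor the buyers' profits, and weakly raises $B$'s profit. It therefore suffices to consider targeted mechanisms. Their joint profit is
\begin{equation}\label{eq:profit}
\Pi(U,p)=\int_{G_0}b_p+\sum_{i=1}^n\left[\int_{G_i}x-\int_{U_i,\,x>p_i}(x-p_i)+\int_{U_i,\,x\le p_i}g_p\right].
\end{equation}
Thus, withholding a fan costs $x-p_i$ if her premium exceeds $p_i$, and gains $g_p$ otherwise.

We denote by $M^\circ$ the mechanism with $S_i=G_i$ for all $i$. On the Hotelling line this is GT's sale of $[0,1/2]$. Every $p$ is an equilibrium of $M^\circ$, and the best joint profit, obtained at $p=(L,\dots,L)$, is
\[
\Pi^\circ=\int_{G_0}v_0+\sum_{i=1}^n\int_{G_i}x .
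\]

\section{The Indirect Effect and Firm-Optimal Data-Sharing}\label{sec:optimal}

The lists also determine the uniform prices, through \eqref{eq:eq}. The firms' problem is therefore to maximize \eqref{eq:profit} over both $U$ and $p$, subject to \eqref{eq:eq}.

\subsection{The Firm-Optimal Mechanism}

Fix the set $C$ of consumers whose data may be sold. For each buyer choose two numbers $0\le p_i\le q_i\le L$, and let
\[
Z_i=(G_i\setminus C)\cup\big(G_i\cap\{p_i<x\le q_i\}\big),\qquad D_i=G_i\cap C\cap\{x\le p_i\}.
\]
We will withhold all of $Z_i$ and part of $D_i$. The uniform price then earns $R_i=p_iF(Z_i,\,x>p_i)$. The additional mass that can be withheld above $y$ without making $y$ a better price is
\[
\kappa_i(y)=\frac{R_i}{y}-F(Z_i,\,x>y),\qquad y\in(0,L].
\]
Call $(p,q)$ \emph{admissible} if $\kappa_i\ge0$ for all $i$. For admissible $(p,q)$ define
\begin{align}
\rho_i(s)&=\inf_{y\in(0,L]}\big\{\kappa_i(y)+F(D_i,\ g_p\ge s,\ x\le y)\big\},\label{eq:rho}\\
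\Phi(p,q)&=\Pi(Z,p)+\sum_{i=1}^n\int_0^L\rho_i(s)\,ds.\notag
\end{align}
If $R_i>0$, the expression in braces is continuous and tends to infinity as $y\downarrow0$. It therefore has a smallest minimizer $y_i(s)$, and we set
\[
K_i=D_i\cap\{g_p>0,\ x\le y_i(g_p)\}.
\]
If $R_i=0$, we set $K_i=\emptyset$. Let $M(p,q)$ be the mechanism with lists $S_i=G_i\setminus(Z_i\cup K_i)$.

\begin{proposition}\label{prop:main}
Assume (A1) and (A2), and fix any $C\subseteq\Omega$.
\begin{enumerate}
\item The supremum of joint profit, over all mechanisms feasible for $C$ and all their equilibria, equals the maximum of $\Phi$ over admissible pairs.
\item If the market is non-degenerate, the supremum is attained. Moreover, a targeted mechanism with equilibrium $p$ is firm-optimal for $C$ if and only if it agrees, up to null sets, with $M(p,q)$ for some $q$ such that $(p,q)$ is an admissible maximizer of $\Phi$.
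\end{enumerate}
\end{proposition}

The idea behind \eqref{eq:rho} is the following. Consider the consumers in $D_i$ whose gain is at least $s$. For any $y$, we can withhold at most those with $x\le y$, together with a mass $\kappa_i(y)$ of the rest. So we can withhold at most $\rho_i(s)$ of them. The next lemma shows that a single set meets this bound for all $s$ at once.

\begin{lemma}\label{lem:greedy}
Let $\nu$ be a finite measure on a set $D$. Let $x:D\to(0,L]$ have an atomless distribution, and let $g:D\to\mathbb R$ be bounded and measurable. Let $\kappa:(0,L]\to[0,\infty)$ be continuous, vanish somewhere, and tend to infinity at $0$. Call $K\subseteq D$ \emph{safe} if $\nu(K,\,x>y)\le\kappa(y)$ for all $y$. Let $\rho(s)$ and $y(s)$ be the minimum and the smallest minimizer of
\[
h_s(y)=\kappa(y)+\nu(g\ge s,\ x\le y).
\]
Then $\sup_{K\text{ safe}}\int_Kg\,d\nu=\int_0^\infty\rho(s)\,ds$. If $(x,g)$ is diffuse, then $K^*=\{g>0,\ x\le y(g)\}$ is safe and is the unique maximizer up to null sets.
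\end{lemma}

\begin{proof}
For safe $K$ and every $s$,
\begin{equation}\label{eq:cut}
\nu(K,\,g\ge s)\le\kappa(y(s))+\nu(K,\ g\ge s,\ x\le y(s))\le\rho(s).
\end{equation}
Integrating over $s>0$ gives $\int_Kg\,d\nu\le\int_K\max\{g,0\}\,d\nu\le\int_0^\infty\rho$. Until the last paragraph of the proof, suppose that $(x,g)$ is diffuse.

\emph{The value of $K^*$.} For $s<s'$ we have $h_s(y)=h_{s'}(y)+\nu(s\le g<s',\,x\le y)$, and the last term is non-decreasing in $y$. Hence $h_s(y)\ge h_s(y(s'))$ for all $y\geq y(s')$, and so $y(s)\le y(s')$. Evaluating the same identity at $y(s)$ and at $y(s')$ gives
\[
\nu(s\le g<s',\ x\le y(s))\le\rho(s)-\rho(s')\le\nu(s\le g<s',\ x\le y(s')).
\]
Sum these inequalities along the grid $s,s+\delta,s+2\delta,\dots$. Since $\rho=\min\kappa=0$ beyond $\sup g$, and since $y(\cdot)$ is monotone, we obtain
\[
\nu(g\ge s,\ x\le y(g-\delta))\le\rho(s)\le\nu(g\ge s,\ x\le y(g+\delta)).
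\]
Let $\delta\downarrow0$, and write $y(g-)$ and $y(g+)$ for the one-sided limits. Then
\[
\nu(g\ge s,\ x<y(g-))\le\rho(s)\le\nu(g\ge s,\ x\le y(g+)).
\]
The set $\{(z,s):y(s-)\le z\le y(s+)\}$ is a Borel chain, so the two outer terms coincide. Consequently
\begin{equation}\label{eq:tight}
\nu(K^*,\,g\ge s)=\rho(s)\qquad\text{for all }s>0,
\end{equation}
and $\int_{K^*}g\,d\nu=\int_0^\infty\rho$.

\emph{Safety.} Fix $z\in(0,L]$ and let $J=\{s>0:y(s)>z\}$. If $s\in J$, every point with $g\ge s$ and $x\le z$ lies in $K^*$. By \eqref{eq:tight} and $\rho(s)\le h_s(z)$,
\[
\nu(K^*,\ g\ge s,\ x>z)=\rho(s)-\nu(g\ge s,\ x\le z)\le\kappa(z).
\]
Every point of $K^*$ with $x>z$ has $g\in J$. So $K^*\cap\{x>z\}$ is either empty or an increasing union of a sequence of the sets on the left. Its mass is therefore at most $\kappa(z)$.

\emph{Uniqueness.} Let $K$ be a safe maximizer. Then $g\geq0$ almost everywhere on $K$. In fact $g>0$ there, because a horizontal line is a chain. Also, \eqref{eq:cut} holds with equality for almost every $s>0$. For each such $s$, the set $K$ contains $\{g\ge s,\,x\le y(s)\}$ up to a null set. The union over a countable dense set of such $s$ contains $\{g>0,\,x<y(g-)\}$, which is $K^*$ up to a null set. Since $K$ and $K^*$ have the same value, $K\setminus K^*$ is null as well.

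\emph{General $g$.} Let $g^\eps=\eps\lfloor g/\eps\rfloor-\eps x$. The pair $(x,g^\eps)$ lies on finitely many strictly decreasing lines, so it is diffuse. Moreover, $g-\eps(1+L)\le g^\eps\le g$. Applying the above to $g^\eps$ yields a safe $K$ with
\[
\int_Kg\,d\nu\ge\int_Kg^\eps\,d\nu\ge\int_0^\infty\rho\big(s+\eps(1+L)\big)\,ds.
\]
Letting $\eps\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We proceed in three steps.

\emph{Step 1: each admissible pair can be implemented.} Let $(p,q)$ be admissible and let $K_i'\subseteq D_i$. Withholding $U_i=Z_i\cup K_i'$ is feasible for $C$. By \eqref{eq:eq}, $p$ is an equilibrium exactly when each $K_i'$ is safe for $\kappa_i$. By \eqref{eq:profit}, joint profit is
\[
\Pi(Z,p)+\sum_i\int_{K_i'}g_p .
\]
If $R_i=0$, admissibility forces $\kappa_i=0$. Then only null sets are safe, and $\rho_i=0$. If $R_i>0$, Lemma~\ref{lem:greedy} applies, because $\kappa_i(p_i)=0$. Since $g_p\le L$, the supremum of joint profit over safe sets is $\Phi(p,q)$.

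Next, note that
\[
g_p=\min\Big\{v_0-x,\ \min_{k\ge1}(v_0-v_k-x+p_k)\Big\}.
\]
Translates of chains are chains, so in a non-degenerate market $(x,g_p)$ is diffuse on each $G_i$. The supremum is then attained by the sets $K_i$, uniquely up to null sets.

\emph{Step 2: no mechanism does better.} Take a targeted mechanism that is feasible for $C$, with withheld sets $U_i$ and equilibrium $p$. Split $U_i$ into
\[
G_i\setminus C,\qquad T_i=U_i\cap C\cap\{x>p_i\},\qquad K_i'=U_i\cap D_i .
\]
By (A2) there is $q_i\in[p_i,L]$ such that $T_i'=G_i\cap C\cap\{p_i<x\le q_i\}$ has the same mass as $T_i$. We claim that
\begin{equation}\label{eq:tail}
F(T_i',\,x>y)\le F(T_i,\,x>y)\qquad\text{for all }y.
\end{equation}
For $y\le p_i$ the two sides are equal, and for $y\ge q_i$ the left side is zero. In between, the claim follows from the equality of masses and from $T_i\cap\{x\le y\}\subseteq T_i'\cap\{x\le y\}$.

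Replace $T_i$ by $T_i'$, so that the withheld set becomes $Z_i\cup K_i'$. By \eqref{eq:tail}, this preserves the revenue of $p_i$ and weakly lowers that of every other price. So \eqref{eq:eq} still holds, which means that $(p,q)$ is admissible and each $K_i'$ is safe. Furthermore,
\[
\int_{T_i}(x-p_i)=\int_{p_i}^LF(T_i,\,x>y)\,dy\ge\int_{p_i}^LF(T_i',\,x>y)\,dy=\int_{T_i'}(x-p_i).
\]
Thus joint profit weakly rises. By Step~1, the original profit is at most $\Phi(p,q)$.

Suppose it equals $\Phi(p,q)$. Both sides of \eqref{eq:tail} are continuous, so they then agree everywhere. Taking $y=q_i$ shows that $T_i=T_i'$ up to a null set. In a non-degenerate market, Step~1 also gives $K_i'=K_i$ up to a null set.

\emph{Step 3: $\Phi$ has a maximum.} By (A2), $\Pi(Z,p)$ and each $\kappa_i(y)$ are continuous in $(p,q)$. The admissible set is therefore compact, and it is nonempty by Step~2. For each consumer, the conditions $x\le p_i$ and $g_p\ge s$ define a closed set of price vectors. By the reverse Fatou lemma, the expression in braces in \eqref{eq:rho} is upper semicontinuous in $(p,q)$, and hence so is its infimum $\rho_i(s)$. Since $0\le\rho_i\le1$, a second application shows that $\Phi$ is upper semicontinuous. It thus attains its maximum, and both parts follow from Steps~1 and~2.
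\end{proof}

\begin{remark}
Part~1 holds, with the same proof, if the buyers' profits receive any weight $\alpha\ge0$. One multiplies the first two terms in the brackets of \eqref{eq:profit} by $\alpha$ and uses $g_p=b_p-\alpha x$. The case $\alpha=0$ is that of a data-holder who gives data away, as in Choe et al.\ (2024).
\end{remark}

The following example shows that in a standard class of duopolies $M^\circ$ is never the answer.

\begin{example}
Let $n=1$, and let $(v_0,v_1)$ have a density on $[0,1]^2$ lying between positive constants $a$ and $a'$. For small $\eps$, let $c=\eps\sqrt{a/(4a')}$, and withhold the fans with $x>1-\eps$ or $x\le c$. The first group has mass $m\in[a\eps^2/2,\,a'\eps^2/2]$. A price $y\le c$ earns at most
\[
c(m+a'c)\le(c+1/2)m<(1-\eps)m.
\]
So every equilibrium has $p\ge1-\eps$.

Relative to $\Pi^\circ$, the firms lose $O(\eps^2)$ on the first group. They lose $O(\eps^2)$ on $G_0$, because $b_p\ge v_0-\eps$, with $b_p=v_0$ unless $v_1>1-\eps$. On the second group they forgo at most $a'c^2$, while $B$ collects at least $ac/8$ from those with $v_0\in[1/4,3/4]$. This gain is of order $\eps$, so $M^\circ$ is not firm-optimal.
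\end{example}

\subsection{Hotelling and Spokes Markets}

We now apply Proposition~\ref{prop:main} to a version of the spokes market of Chen and Riordan (2007) in which consumers consider all products. There are $n+1$ segments of length $1/2$, joined at a center, with one firm at the outer end of each. Consumers have a continuous positive density on each segment. The transportation cost is $t$, and the good is worth $v>2t$. For a consumer at distance $z$ from the center, write $x=2tz\in[0,t]$; we now use this notation on $B$'s segment $G_0$ as well. She values her own segment's product at $v-t/2+x/2$, and every other product at $v-t/2-x/2$. The market satisfies (A1) and (A2) and is non-degenerate. Let $\beta=F(G_0)$ and $C=\Omega$. The case $n=1$ is exactly GT's model.

For $P\in[0,t]$ define
\[
W_i(P)=\max\left\{\int_{G_i,\,x\le c_i}\big(\min\{P,p_i-x\}-x\big)-\int_{G_i,\,p_i<x\le q_i}(x-p_i)\right\}.
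\]
The maximum is over $0\le c_i\le p_i\le q_i\le t$ such that $p_i\ge P$ and $p_i$ satisfies \eqref{eq:eq} when the withheld fans are those with $x\in(0,c_i]\cup(p_i,q_i]$. Let
\[
W=\max_{P\in[0,t]}\Big\{\beta P+\sum_iW_i(P)\Big\},\qquad
v^*=\frac t2+\frac1\beta\Big(W+\frac12\int_{G_0}x\Big).
\]
These maxima exist, since the objective is jointly continuous on a compact feasible set that allows $(c_i,p_i,q_i)=(0,t,t)$. Neither $W$ nor $v^*$ depends on $v$. The buyers interact only through the single number $P$.

\begin{proposition}\label{prop:spokes}
Consider a spokes market with any $n\ge1$ and $v>2t$.
\begin{enumerate}
\item The optimal joint profit is $\int_\Omega x+W+\beta\max\{v-v^*,0\}$. Mechanism $M^\circ$ is firm-optimal if and only if $v\ge v^*$. If $v>v^*$, it is the only firm-optimal targeted mechanism, up to null sets.
\item If $v<v^*$, the firm-optimal targeted mechanisms are, up to null sets, those that sell to each $A_i$ its fans with $x\in(c_i,p_i]\cup(q_i,t]$, for parameters attaining $W$.
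\item We have $v^*<t(1+1/\beta)$. For every $n$ and $\beta\in(0,1)$, this bound is the supremum of $v^*$ over distributions. If $v\ge t(1+1/\beta)$, then under $M^\circ$ with its best equilibrium and zero payments no firm is worse off than in any no-sharing equilibrium.
\end{enumerate}
\end{proposition}

Since $t(1+1/\beta)<5t/(2\beta)$, this contains GT's Proposition~2. Their uniqueness claim follows because, for $v>v^*$, adding a positive mass of $G_0$ to the list strictly lowers profit.

\begin{proof}
Consider a targeted mechanism with equilibrium $p$, and let $P=\min_ip_i$. If $p_i>t$, then $A_i$'s uniform price earns nothing, so $U_i$ is null by \eqref{eq:eq}. Thus, if $P>t$ the mechanism is $M^\circ$ up to null sets. Its best profit is
\[
\Pi^\circ=\int_\Omega x+\int_{G_0}\Big(v-\frac t2-\frac x2\Big)=\int_\Omega x+W+\beta(v-v^*).
\]

Now suppose that $P\le t$. All values exceed $t$, so $b_p=x+P$ on $G_0$ and $b_p=\min\{P,p_i-x\}$ on $G_i$. Lowering every price above $t$ to $t$ therefore preserves both equilibrium and profit, and we may assume that all $p_i\le t$. By Steps~1 and~2 above, the mechanism either agrees with some $M(p,q)$ or earns strictly less than it, and we may take $q_i\le t$.

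On $G_i$ the gain $g_p=\min\{P,p_i-x\}-x$ is decreasing in $x$, and $y_i$ is non-decreasing. So if $K_i$ contains a fan, it contains all fans of $A_i$ with a lower premium. Hence $K_i=G_i\cap\{x\le c_i\}$ up to a null set, and $g_p>0$ on $K_i$ gives $c_i\le p_i/2$. By \eqref{eq:profit}, profit is at most $\int_\Omega x+W$. Conversely, parameters attaining $W$ define a mechanism and an equilibrium with $\min_ip_i\ge P$, whose profit is at least $\int_\Omega x+W$. Comparing the two cases proves parts~1 and~2.

For part~3, each consumer contributes at most $t$ to $W$, so $W\le t$. Together with $\int_{G_0}x<\beta t$, this gives the bound. If $v\ge t(1+1/\beta)$, then under $M^\circ$ firm $B$ earns at least $\int_{G_0}x+\beta(v-t)\ge\int_{G_0}x+t$. Without sharing we have $P\le t$, so $B$ earns at most $\int_{G_0}x+t$. Buyer $A_i$ earns $\int_{G_i}x$ under $M^\circ$, which is the most it can ever earn.

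It remains to show that the bound is tight. Fix a small $\eta>0$. Let at least a fraction $1-\eta$ of $G_0$ have $x>(1-\eta)t$. In each $G_i$, let at least a fraction $1-2\eta$ have $x\le\eta^2t$, and at least a fraction $\eta$ have $x>(1-\eta)t$. Withhold these two groups of fans. A price of at most $\eta^2t$ earns at most $\eta^2tF(G_i)$, while the price $(1-\eta)t$ earns at least $\eta(1-\eta)tF(G_i)$. So all equilibrium prices lie in $[(1-\eta)t,t]$. Each fan in the first group has $g_p\ge(1-\eta-2\eta^2)t$, and withholding the second groups costs at most $2\eta t$ in total. As $\eta\to0$ we get $W\to t$ and $\int_{G_0}x\to\beta t$, so $v^*\to t(1+1/\beta)$.
\end{proof}

In the last construction, let $\beta\to0$ as well, with $v$ fixed. Then $\Pi^\circ\to0$ while the optimum tends to $t$. So $M^\circ$ can earn an arbitrarily small fraction of the optimum, even on the Hotelling line. Next we show that a single interval is not always enough.

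\begin{example}
Let $n=1$, $t=1$ and $v=3$. Put all but $\eps$ of the mass on the buyer's side, in three clusters within $\eps$ of $x=0.1$, $0.5$ and $1$, with proportions $0.7$, $0.29$ and $0.01$. We compute profits in excess of $\int_\Omega x$, omitting terms that vanish with $\eps$.

Withholding the first two clusters leads to the price $0.5$, at which almost all of the second cluster buys. This gains $0.7\cdot0.3=0.21$. An equilibrium price above $0.5+\eps$ earns at most $0.01$. By \eqref{eq:eq}, a mass of at most $0.1$ of the first cluster is then withheld, and the gain is at most $0.08$. At any lower price, withholding the whole third cluster limits the gain to $0.21-0.005$.

For small $\eps$, then, the optimal list includes part of the third cluster, so $q_1<t$. The gain requires a positive uniform revenue, so $0<p_1<q_1$. Finally, $c_1\le p_1/2$. The optimal list consists of two separate intervals.
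\end{example}

\subsection{The Difficulty of Many Buyers}

In a spokes market the buyers' problems separate once $P$ is fixed. We now show that no comparably simple solution can be expected in general. A market is \emph{piecewise uniform} if it consists of finitely many classes of fans, in each of which $x$ is uniform on an interval and all values but the favorite's are constant. It is described by rational masses, endpoints and values, and it is non-degenerate.

\begin{proposition}\label{prop:hard}
For every $\eps>0$, it is NP-hard to approximate the optimal joint profit within a factor $n^{1-\eps}$, even in piecewise uniform markets satisfying (A1) and (A2), with $C=\Omega$.
\end{proposition}

\begin{proof}
For every $\eps>0$ it is NP-hard to approximate the clique number, and hence the independence number, of an $n$-vertex graph within $n^{1-\eps}$ (Zuckerman, 2007). Take a graph on $\{1,\dots,n\}$ with independence number $\alpha$. Let $\delta=1/(8n)$, $P_i=(8n)^i$ and $L=2P_n$. Each $A_i$ has two classes of fans, whose masses we leave unnormalized:
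\begin{itemize}
\item \emph{Loyal} fans have mass $\delta/P_i$. Their $v_i$ is uniform on $[P_i,2P_i]$, and their other values are zero.
\item \emph{Contested} fans have mass $1/P_i$. They have $v_0=P_i$, and $x$ is uniform on $(0,\delta P_i]$. They have $v_k=P_i$ for each neighbor $k<i$ of $i$, and their remaining values are zero.
\end{itemize}
This description has polynomial size. It suffices to show that the optimal profit lies in $[\alpha/2,\,3\alpha/2]$, since the normalization is known and constant factors are absorbed by changing $\eps$.

For the upper bound, the buyers together earn at most $\sum_i\int_{G_i}x=2n\delta=1/4$. Call $i$ \emph{active} if $U_i$ has positive mass; by \eqref{eq:eq}, this implies $p_i\le2P_i$. Firm $B$ earns only from the contested classes of active vertices, and at most $1$ from each. If $i$ has an active neighbor $k<i$, then $b_p\le p_k\le2P_k$ on this class, and $B$ earns at most $2P_k/P_i\le2\delta$ from it. The active vertices without such a neighbor form an independent set. Joint profit is therefore at most $\alpha+1/2$.

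For the lower bound, fix a maximum independent set $I$. For $k\notin I$, let $S_k=G_k$ and $p_k=L$. For $i\in I$, let $S_i=\emptyset$ and $p_i=P_i$, which earns $A_i$ a revenue of $\delta$. A price $y\le\delta P_i$ earns at most $\delta/4+\delta^2$. A price in $(\delta P_i,P_i)$ earns less than $\delta$. A price in $[P_i,2P_i]$ earns $\delta y(2P_i-y)/P_i^2\le\delta$. So $p$ is an equilibrium. The contested fans of each $i\in I$ pay $B$ the price $P_i-x\geq(1-\delta)P_i$, and joint profit is at least $(1-\delta)\alpha$.
\end{proof}

\section{Pareto-Improving Data-Sharing}\label{sec:pareto}

The difficulty disappears when no consumer may be harmed, because GT's construction then extends directly. Fix a no-sharing equilibrium $p^*$. In it, each consumer has utility $u_{p^*}$. Let $M^*$ be the mechanism with lists
\[
S_i^*=G_i\cap\{x\le p_i^*,\ g_{p^*}<0\}.
\]
In a spokes market these are the fans with $\min\{p_i^*/2,\ \min_kp_k^*\}<x\le p_i^*$. For $n=1$ this is the interval of GT's Proposition~3.

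\begin{proposition}\label{prop:pareto}
Assume (A1) and (A2). Then $p^*$ is an equilibrium of $M^*$, and gives every consumer utility at least $u_{p^*}$. No mechanism and equilibrium with this property yield higher joint profit.
\end{proposition}

\begin{proof}
Selling $S_i^*$ leaves the uniform revenue of $p_i^*$ unchanged and weakly lowers that of other prices, so \eqref{eq:eq} holds. Listed consumers get $v_0\ge u_{p^*}$, and all others get $u_{p^*}$.

Now take any outcome that gives every consumer at least $u_{p^*}$. Firm $B$ can charge at most $b_{p^*}$. By Lemma~\ref{lem:direct}, $A_i$ sells only to its fans, and it can charge at most $\min\{x,\,v_i-u_{p^*}\}\le\min\{x,p_i^*\}$. A consumer therefore pays at most $b_{p^*}$ if she is in $G_0$, at most $\max\{b_{p^*},x\}$ if she is a fan with $x\le p_i^*$, and at most $p_i^*$ if she is a fan with $x>p_i^*$. Mechanism $M^*$ attains all three bounds.
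\end{proof}

\section{Consumer Opt-In}\label{sec:optin}

Suppose that consumers first decide whether to consent to the sale of their data. GT show that $M^*$ arises in one equilibrium of this game, but that $M^\circ$ can arise in another. We show that only the first outcome survives when consumers can deviate jointly.

In this section the market is non-degenerate, $v_0>0$ almost everywhere, and the no-sharing equilibrium $p^*$ is unique. By Proposition~\ref{prop:main}, the firms' problem has a solution for every measurable set $C$ of consenting consumers. Fix any rule that assigns to each $C$ a firm-optimal targeted mechanism and equilibrium $p(C)$.

\begin{definition}
A set $C$ is \emph{stable} if
\begin{enumerate}
\item for each $i\geq1$, almost every consumer in $C\cap G_i$ has $x\le p_i(C)$; and
\item there is no $C'$ such that $C\triangle C'$ has positive mass and almost all of its members are strictly better off under $C'$ than under $C$.
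\end{enumerate}
\end{definition}

The first condition says that nobody consents to a sale that would hurt her at the prevailing prices. The second rules out profitable deviations by groups.

\begin{proposition}\label{prop:optin}
Under (A1), (A2) and the assumptions of this section, $S^*=\bigcup_iS_i^*$ is stable. Every stable set leads to the prices $p^*$ and, up to null sets, to the mechanism $M^*$.
\end{proposition}

\begin{proof}
We ignore null sets. Let $H_i=G_i\cap\{x>p_i^*\}$ and $H=\bigcup_iH_i$. We use two facts.
\begin{itemize}
\item[(a)] If all of $H_i$ is withheld, then $p_i=p_i^*$. Indeed, $p_i^*$ earns its no-sharing revenue. Any other price earns at most its own no-sharing revenue, which is strictly smaller.
\item[(b)] If $C\cap H=\emptyset$, then $p(C)=p^*$ and the lists are $S_i^*\cap C$. Indeed, by (a) every feasible mechanism has the unique equilibrium $p^*$. By \eqref{eq:profit}, the firms then sell exactly the consenting fans with $g_{p^*}<0$, since $\{g_{p^*}=0\}$ is null by non-degeneracy.
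\end{itemize}

Let $C$ be stable and $p=p(C)$. If $p_i<p_i^*$, the first condition gives $C\cap H_i=\emptyset$, contradicting (a). If $p_i>p_i^*$, then $C\cap H_i$ has positive mass by (a). Its members get either $v_0$ or $u_p$, and both are less than $v_i-p_i^*$. If they all withdraw, they get $v_i-p_i^*$ by (a), contradicting the second condition. So $p=p^*$, and the first condition gives $C\cap H=\emptyset$.

If $S^*\setminus C$ had positive mass, its members could all consent. By (b), their utility would change from $u_{p^*}$ to $v_0$. This is a strict gain, since $v_0>0$, all $p_k^*>0$, and $x<p_i^*$ on $S_i^*$. So $S^*\subseteq C$, and by (b) the mechanism is $M^*$.

Conversely, $S^*$ satisfies the first condition by (b). Suppose that $C'$ violates the second. The members of $C'\cap H_i$ have switched, so under $C'$ they must get more than $v_i-p_i^*>v_0$. They are therefore withheld, and so is the rest of $H_i$. By (a) they get exactly $v_i-p_i^*$, so there can be no such members. Thus $C'\cap H=\emptyset$. By (b), nobody is better off under $C'$ than under $S^*$, a contradiction.
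\end{proof}

\section{Conclusion}

We determined the optimal joint profit from selling lists of consumers when the data-holder is every consumer's first or second choice, and identified the optimal lists in non-degenerate markets. This settles the firm-optimal problem in GT's model for every distribution and every value of the good. We have not characterized the optimum when some consumers prefer several buyers to the data-holder. In that case the buyers' pricing incentives interact, and it may be useful to sell one consumer's data to more than one of them.

\begin{thebibliography}{99}
\bibitem{ali} Ali, S.~N., Lewis, G. and Vasserman, S. (2023). Voluntary disclosure and personalized pricing. \emph{Review of Economic Studies}, 90.
\bibitem{aumann} Aumann, R.~J. (1959). Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}. Princeton University Press.
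\bibitem{bbm} Bergemann, D., Brooks, B. and Morris, S. (2015). The limits of price discrimination. \emph{American Economic Review}, 105, 921--957.
\bibitem{bounie} Bounie, D., Dubus, A. and Waelbroeck, P. (2021). Selling strategic information in digital competitive markets. \emph{RAND Journal of Economics}, 52, 283--313.
\bibitem{chen} Chen, Y. and Riordan, M.~H. (2007). Price and variety in the spokes model. \emph{Economic Journal}, 117, 897--921.
\bibitem{choe} Choe, C., Cong, J. and Wang, C. (2024). Softening competition through unilateral sharing of customer data. \emph{Management Science}, 70. doi:10.1287/mnsc.2023.4689.
\bibitem{edmonds} Edmonds, J. (1971). Matroids and the greedy algorithm. \emph{Mathematical Programming}, 1, 127--136.
\bibitem{elliott} Elliott, M., Galeotti, A., Koh, A. and Li, W. (2021). Market segmentation through information. SSRN 3432315.
\bibitem{gt} Gradwohl, R. and Tennenholtz, M. (2023). Selling data to a competitor. arXiv:2302.00285. Extended abstract in TARK 2023, arXiv:2307.05078.
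\bibitem{hs} Haghpanah, N. and Siegel, R. (2022). A theory of stable market segmentations. arXiv:2210.13194.
\bibitem{montes} Montes, R., Sand-Zantman, W. and Valletti, T. (2019). The value of personal information in online markets with endogenous privacy. \emph{Management Science}, 65, 1342--1362.
\bibitem{rz} Rhodes, A. and Zhou, J. (2024). Personalized pricing and competition. \emph{American Economic Review}, 114, 2141--2170.
\bibitem{tv} Thisse, J.-F. and Vives, X. (1988). On the strategic choice of spatial price policy. \emph{American Economic Review}, 78, 122--137.
\bibitem{zuck} Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 103--128.
\end{thebibliography}

\appendix
\section{Joint Profit in Every Equilibrium}

The profit $\Pi^\circ$ relies on indifferent buyers choosing high prices. For uniform consumers, GT's Proposition~6 gives mechanisms whose joint profit approaches $t$ in every equilibrium. Here we find the best such guarantee. Let $C=\Omega$, and let $t_i$ be the essential supremum of $x$ on $G_i$.

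\begin{proposition}\label{prop:robust}
Assume (A1) and (A2). The supremum, over mechanisms, of joint profit in the worst equilibrium is
\[
\max\{\Phi(p,q):\ (p,q)\text{ admissible},\ p_i\le t_i\text{ for all }i\}.
\]
In a spokes market with $v>2t$ this equals $\int_\Omega x+W$.
\end{proposition}

\begin{proof}
The maximum exists by Step~3 in the proof of Proposition~\ref{prop:main}. Every mechanism has an equilibrium with all $p_i\le t_i$, since higher prices earn nothing. Step~2 then gives the upper bound.

For the lower bound, take a maximizer $(p,q)$ and safe sets $K_i'$ whose profit is close to $\Phi(p,q)$. We perturb each withheld set $Z_i\cup K_i'$, using a small $\eta\in(0,1)$.

If $R_i=0$, the withheld set is null, so raising $p_i$ to $t_i$ does not lower \eqref{eq:profit}. Now withhold the fans with $x>t_i-\eta$. Their mass is positive and tends to zero with $\eta$, and every best response of $A_i$ lies in $[t_i-\eta,t_i]$.

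If $R_i>0$, remove from $Z_i$ the mass $\delta=R_i\eta/(4p_i)$ with the highest premiums. Remove from $K_i'$ the mass $\eta$ with the highest premiums, or all of $K_i'$ if it is smaller. The price $p_i$ now earns $R_i'=R_i(1-\eta/4)$, and every other price $y$ earns strictly less:
\begin{itemize}
\item If $y>p_i$, it earns at most $\max\{0,R_i-y\delta\}<R_i'$.
\item If $y\le R_i/2$, it earns at most $y<R_i'$.
\item If $R_i/2<y<p_i$ and no mass of $K_i'$ remains above $y$, it has the same demand as $p_i$.
\item If $R_i/2<y<p_i$ and some mass of $K_i'$ remains above $y$, then a mass $\eta$ was removed above $y$. So it earns at most $R_i-y\eta<R_i'$.
\end{itemize}

As $\eta\to0$, the mass of consumers whose listing changes tends to zero. All equilibria converge to $p$, with $p_i$ replaced by $t_i$ where $R_i=0$. Since the integrands in \eqref{eq:profit} are bounded and $b_p$ is Lipschitz in $p$, the lower bound follows. The formula for spokes markets is the case $P\le t$ in the proof of Proposition~\ref{prop:spokes}.
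\end{proof}

\begin{example}
Take the uniform Hotelling line with $t=1$, and let $(c_1,p_1,q_1)=(9/26,\,25/26,\,1)$. This sells the locations $[1/52,\,17/52)$. A price $y\le c_1$ earns $\frac y2\left(\frac{10}{26}-y\right)\le\frac{25}{1352}$, and the right side is the revenue of $p_1$. Other prices above $c_1$ earn less, so \eqref{eq:eq} holds. Joint profit is
\[
\frac12+\frac{p_1}2+\frac12\Big(p_1c_1-c_1^2-\frac{(1-p_1)^2}2\Big)=\frac{2939}{2704}.
\]
By Proposition~\ref{prop:robust}, the firms can therefore guarantee more than $1.086\,t$ in every equilibrium.
\end{example}

\end{document}
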